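# ON LIMIT DISTRIBUTIONS AT THE BEST CONVERGENCE RATE IN CONVEX FAMILIES OF DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $X_1,\dots,X_n$ are independent with a common density $f$ belonging to a convex Borel subset $\mathscr F$ of $L^1(R^m)$, and that a linear functional of $f$ is to be estimated. For one family and one functional, Chen asked whether the minimax rate remains the best when accuracy is required for each fixed $f$ rather than uniformly. This article treats every such family. We prove that all uniformly estimable linear functionals have estimators with a limit distribution at the minimax rate, under each $f\in\mathscr F$, if and only if $\mathscr F$ is separable in the norm whose unit ball is the closure of $\mathscr F-\mathscr F$. The same condition is necessary and sufficient for the corresponding statements about studentized estimators and about consistent estimation of the error distribution. It is also equivalent to the possibility of reducing the asymptotic risk to an arbitrarily small fraction of the minimax risk, at all $f$ simultaneously, for every functional whose rate decays polynomially more slowly than $n^{-1/2}$ at all scales. If the condition fails, all these properties fail for a Baire generic functional.

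## § 1. Main Results and Their Applications

Throughout, $X_1,X_2,\dots$ are independent random vectors in $R^m$ with a common density $f$ from a known family $\mathscr F$, and $T_n$ is an estimator of a real quantity $\theta(f)$ based on the first $n$ of them. Estimators may be randomized.

In minimax theory the least favourable density may change with $n$. In limit theorems and in resampling, $f$ stays fixed. It is therefore important to know what can be achieved at each fixed $f$. Let $C_{k\alpha}$ be the family of densities whose weak partial derivatives of order $k$ are bounded by $\alpha$. The minimax mean square error for $f(0)$ on this family has order $n^{-2k/(2k+m)}$ (Farrell [2]; see also [1]). Our starting point is the following result of [1].

**Theorem.** (Chen) *Whatever the estimators $T_n$, there is an $f\in C_{k\alpha}$ under which $n^{k/(2k+m)}(T_n-f(0))$ does not tend to zero in probability.*

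This concerns one family and one functional, and it leaves two questions open. Can the error be made an arbitrarily small multiple of the minimax error at every $f$? Can an estimator of the best rate have a limit distribution at every $f$?

The closest work on the first question is that of Brown, Low and Zhao [3]. They examined several particular families and found that the possible gain depends on the family. As for the second, kernel estimators have a limit distribution at the best rate when the $k$-th derivatives are continuous. On the other hand, Pfanzagl [4] showed that a centred normal limit cannot be attained *uniformly* at a best rate $n^{-a}$ with $0<a<1/2$. The bias–variance inequalities of [5, 6] are also uniform statements. We know of no earlier criterion for general families. We give one, and it is the same for both questions.

Let $\mathscr F$ be convex, and write $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. For an affine function $\theta$ on $\mathscr F$ put

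$$r_n=r_n(\theta)=\sup\{|\theta(p)-\theta(q)|:\ p,q\in\mathscr F,\ H^2(p,q)\le 1/n\}.\tag{1}$$

Up to absolute constants, $r_n^2$ is the minimax mean square error (see [7–9]). The lower bound is Le Cam's two-point bound, and the upper bound follows from Lemma 1 below.

Let $\mathscr A$ be the space of affine $\theta$ with $r_n\to0$, that is, of those which can be estimated with uniformly vanishing risk. By convexity they are bounded, and they are continuous in the $L^1$ distance. With the supremum norm, $\mathscr A$ is a Banach space. A *functional* will mean a non-constant member of $\mathscr A$, so that $r_n>0$. We call a functional *slow* if, for some $C_0<\infty$ and $0\le\gamma<1/2$,

$$r_b\le C_0(n/b)^\gamma r_n\qquad\text{for all } b\le n.\tag{2}$$

This covers the rates $n^{-a}$ with $0<a<1/2$, with or without logarithmic factors, and also logarithmic rates.

The family carries a metric of its own. Let $\Psi$ be the set of bounded Borel functions $\psi$ such that $|\int\psi(u-v)|\le1$ for all $u,v\in\mathscr F$, and put

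$$\rho(p,q)=\sup_{\psi\in\Psi}\Big|\int\psi(p-q)\Big|.\tag{3}$$

By the Hahn–Banach theorem, $\rho(p,q)$ is the norm of $p-q$ when the $L^1$ closure of $\mathscr F-\mathscr F$ is taken as unit ball. We have $\frac12\|p-q\|_1\le\rho(p,q)\le1$. We say that $\mathscr F$ is *$\rho$-separable* if it has a countable $\rho$-dense subset. Finally, with $0/0=0$, put

$$\kappa_n=\sup\{\|(p-q)/(p+q)\|_\infty:\ p,q\in\mathscr F,\ H^2(p,q)\le1/n\}\le1 .$$

Let $Z_1$ be standard normal, and let $Z_2$ be independent of it with density $\frac12e^{-|x|}$.

**Theorem 1.** *Let $\mathscr F$ be convex and $\rho$-separable, and let $\theta$ be a functional. Below, $C$ is an absolute constant.*

*(a) There are estimators with $\sup_fE_f(T_n-\theta(f))^2\le Cr_n^2$ and*

$$r_n^{-1}(T_n-\theta(f))\xrightarrow{d}8Z_1+40Z_2,\qquad\text{for each } f\in\mathscr F.$$

*(b) If $\theta$ is slow and $\varepsilon>0$, there are estimators such that, for each $f\in\mathscr F$,*

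$$r_n^{-1}(T_n-\theta(f))\xrightarrow{d}\varepsilon(8Z_1+40Z_2),\qquad\limsup_{n\to\infty}r_n^{-2}E_f(T_n-\theta(f))^2\le C\varepsilon^2 .$$

*(c) If $\kappa_n\to0$, then $8Z_1+40Z_2$ can be replaced by $4Z_1$ in (a) and (b).*

The condition in (c) holds, for example, when the densities live on a cube and are equicontinuous and uniformly bounded away from zero there.

For the converse we allow the three usual ways of approximating the distribution of the error. A *procedure* consists of estimators $T_n$, positive statistics $S_n$, and probability distributions $\hat G_n$ computed from the sample. At a given $f$ it may have the following properties.

**(L)** For some constants $0<a_n=O(r_n)$, which may depend on $f$, the ratio $(T_n-\theta(f))/a_n$ has a non-degenerate limit distribution.

**(S)** $S_n=O_P(r_n)$, and $(T_n-\theta(f))/S_n$ has a limit distribution.

**(B)** $T_n-\theta(f)=O_P(r_n)$, and the bounded Lipschitz distance between $\hat G_n$ and the distribution of $(T_n-\theta(f))/r_n$ tends to zero in probability.

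The limits may depend on $f$ in any way, and no uniformity is required. In (B), $\hat G_n$ may come from any form of bootstrap or subsampling. We call $\theta$ *wild* on $\mathscr F$ if both of the following hold.

(i) For every procedure there is an $f\in\mathscr F$ at which (L), (S) and (B) all fail.

(ii) There is a $c_0>0$ such that, for all estimators $T_n$, some $f\in\mathscr F$ satisfies
$$\limsup_{n\to\infty}P_f(|T_n-\theta(f)|>c_0r_n)\ge1/4 .$$

**Theorem 2.** *Let $\mathscr F$ be a convex family of densities which is a Borel subset of $L^1(R^m)$ and is not $\rho$-separable. Then the wild functionals contain a dense $G_\delta$ subset of $\mathscr A$. Moreover, there is a slow wild functional.*

The two theorems together give our main result.

**Corollary.** *For a convex Borel family of densities $\mathscr F$, the following are equivalent.*

1° *$\mathscr F$ is $\rho$-separable.*

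2° *Every functional has a procedure satisfying* (L) *at each $f\in\mathscr F$.*

3° *Every functional has a procedure satisfying* (S) *at each $f\in\mathscr F$.*

4° *Every functional has a procedure satisfying* (B) *at each $f\in\mathscr F$.*

5° *For every slow functional,*
$$\inf_{\{T_n\}}\ \sup_{f\in\mathscr F}\ \limsup_{n\to\infty}\ r_n^{-2}E_f(T_n-\theta(f))^2=0 .$$

If $\mathscr F$ is compact in $L^1$, the space spanned by $\mathscr F-\mathscr F$ is the dual of a separable Banach space. By [10], condition 1° is then its Radon–Nikodým property.

The method of Theorem 2 also applies to the functional studied in [1].

**Theorem 3.** *For all integers $k,m\ge1$ and all $\alpha>0$, the functional $f(0)$ is wild on $C_{k\alpha}$.*

Property (ii) here contains Chen's theorem, and our proof does not use that theorem. We note some further consequences.

1\. Consider the densities on the unit cube whose norm is at most $L$, where $L$ exceeds the norm of the uniform density. Let the norm be that of $L^p$ with $1\le p<\infty$, of the Sobolev space $W^{k,p}$ with $1\le p<\infty$ and $kp>m$, or of $C^k$. Then $\mathscr F-\mathscr F$ contains every function with integral zero and small norm, so $\mathscr F$ is $\rho$-separable. Hence *every* functional has confidence intervals of length $O(r_n)$ whose coverage tends to the nominal level at each $f$. No rate has to be lost by undersmoothing.

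2\. The densities on $[0,1]$ bounded by $L>1$ do not form a $\rho$-separable family, and neither do the non-increasing ones among them. Indeed, $\rho(p,q)\ge\|p-q\|_\infty/L$, and both families contain the uniform densities on $[0,t]$ for $1/L\le t\le1$. On these families the generic functional is wild.

3\. The dichotomy cannot be read off from minimax rates. A convex family and its $L^1$ closure have the same functionals and the same $r_n$. Yet the $C^k$ ball above is $\rho$-separable, while its closure, which contains a family of the kind used in § 4, is not.

4\. The infimum in 5° need not be attained. We show in the Appendix that Chen's theorem extends to every closed, convex, centrally symmetric family and every functional with a power rate. His conclusion thus occurs on both sides of the dichotomy, whereas (ii) distinguishes them.

The Corollary concerns all functionals at once. For a single functional, $\rho$-separability is sufficient but not necessary, as the mean of a bounded density on $[0,1]$ shows. Also, the functionals supplied by Theorem 2 may have rates slower than every power of $n$. We leave open which families have a wild functional with a power rate.

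## § 2. Proof of Theorem 1

The idea is that the bias of a good linear estimator, and the distribution of its random part, are Lipschitz functions of $f$ in the metric $\rho$. After normalization, the Lipschitz constants do not depend on $n$. A pilot estimate which is merely $\rho$-consistent therefore suffices to correct both.

By (3), every bounded Borel function $\phi$ satisfies

$$\Big|\int\phi(p-q)\Big|\le\rho(p,q)\sup_{u,v\in\mathscr F}\Big|\int\phi(u-v)\Big|,\qquad p,q\in\mathscr F.\tag{4}$$

This is also true for complex $\phi$: multiply by a constant of modulus one and take real parts.

In the first lemma, the use of a minimax theorem to obtain a linear estimator follows [8, 9].

**Lemma 1.** *For each $n$ there is a Borel function $\xi_n$ with $|\xi_n|\le2\kappa_n$ such that, for all $p,q\in\mathscr F$,*

$$n\int\xi_n^2p\le2,\qquad\Big|\theta(p)-\theta(q)-nr_n\int\xi_n(p-q)\Big|\le r_n\,\rho(p,q).\tag{5}$$

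*Proof.* Let $D$ be the ball of radius $2\kappa_n$ in $L^\infty$, and put
$$J(\xi;p,q)=\int\xi(p-q)-\frac14\int\xi^2(p+q).$$
We first show that for each pair $p,q$ some $\xi\in D$ satisfies

$$\theta(p)-\theta(q)\le r_n+nr_nJ(\xi;p,q).\tag{6}$$

If $H^2(p,q)\le1/n$, take $\xi=0$. Otherwise choose $t\in(0,1)$ so that $p_t=q+t(p-q)$ has $H^2(p_t,q)=1/n$, and take $\xi=2(p_t-q)/(p_t+q)\in D$. Then
$$\frac1n\le\int\frac{(p_t-q)^2}{p_t+q}=J(\xi;p_t,q)=tJ(\xi;p,q)+(1-t)J(\xi;q,q)\le tJ(\xi;p,q).$$
Since $\theta(p)-\theta(q)\le r_n/t$, we get (6).

Fan's minimax theorem [11] allows one to interchange a maximum over a compact convex set with an infimum over a convex set, provided the function is concave and upper semicontinuous in the first variable and convex in the second. Here $D$ is weak\* compact, and both sides of (6) are affine in $(p,q)$. The function $J$ is concave and weak\* upper semicontinuous in $\xi$, because $\int\xi^2(p+q)$ is the supremum of $\int(2\xi\chi-\chi^2)(p+q)$ over bounded $\chi$. Hence a single $\xi_n\in D$ satisfies (6) for all $p,q$.

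Taking $p=q$ gives the first inequality of (5). Dropping the quadratic term, and exchanging $p$ and $q$, gives the second with $1$ in place of $\rho(p,q)$. Now apply (4) to $\phi=Nr_N\xi_N-nr_n\xi_n$. The supremum in (4) is at most $r_N+r_n$, and letting $N\to\infty$ proves (5). ∎

The next lemma uses the familiar device of choosing the first hypothesis not rejected by the data (compare [12]).

**Lemma 2.** *If $\mathscr F$ is $\rho$-separable, there are estimators $\hat f_n$ with values in a countable subset of $\mathscr F$ such that $\rho(\hat f_n,f)\to0$ in probability for each $f\in\mathscr F$.*

*Proof.* In the $L^1$ distance, $\mathscr F\times\mathscr F$ is separable and $\rho$ is a supremum of continuous functions. By Lindelöf's theorem, the supremum in (3) can be restricted to a fixed sequence $\psi_1,\psi_2,\dots\in\Psi$.

Let $L_n\le n$ be the largest integer with $\sum_{l\le L_n}\|\psi_l\|_\infty^2\le n^{1/4}$. Then $L_n\to\infty$. Reading an empty maximum as zero, put
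$$D_n(h)=\max_{l\le L_n}\Big|\frac1n\sum_{i=1}^n\psi_l(X_i)-\int\psi_lh\Big|-n^{-1/4}.$$
By Chebyshev's inequality, the event $B_n=\{D_n(f)\le0\}$ has probability at least $1-n^{-1/4}$. On $B_n$, for all $h\in\mathscr F$,

$$\max_{l\le L_n}\Big|\int\psi_l(f-h)\Big|-2n^{-1/4}\le D_n(h)\le\rho(f,h).\tag{7}$$

Let $h_1,h_2,\dots$ be $\rho$-dense in $\mathscr F$. Let $g_j$ be the first $h_i$ with $\rho(f,h_i)\le2^{-j}$. Let $\hat g_{nj}$ be the first $h_i$ with $D_n(h_i)\le2^{-j}$, or $h_1$ if there is none. Only finitely many $h_i$ precede $g_j$, so (7) shows that for fixed $j$ and all large $n$ we have $\hat g_{nj}=g_j$ on $B_n$.

Define $\hat f_n=\hat g_{nj}$, where $j\le n$ is the largest index such that
$$\rho(\hat g_{nl},\hat g_{n,l+1})\le2^{1-l}\qquad\text{for all } 1\le l<j .$$
Fix $j_0$. For large $n$, on $B_n$, this index is at least $j_0$ and
$$\rho(\hat f_n,f)\le2^{-j_0}+\sum_{l\ge j_0}2^{1-l}=5\cdot2^{-j_0}.$$
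As $j_0$ is arbitrary, the lemma follows. ∎

The random part of the linear estimator need not be asymptotically normal, and its distribution may oscillate with $n$. We remove the oscillation by means of one distribution which has all the possible ones as convolution factors.

**Lemma 3.** *Let $\Pi$ be a finite measure on $[-2,2]$ with $\int x^2d\Pi\le1/2$, and put $\Lambda(t)=\int(e^{itx}-1-itx)\,d\Pi(x)$. Then*

$$e^{-2t^2-\Lambda(t)}/(1+100t^2)\tag{8}$$

*is the characteristic function of a distribution with mean zero and variance at most $204$.*

*Proof.* For $z=t+is$ with $|s|\le1/2$, Taylor's formula gives $|\Lambda(z)|\le\frac e4|z|^2\le|z|^2$. In this strip the entire function $u(z)=\exp(-2z^2-\Lambda(z))$ therefore satisfies $|u(z)|\le e^{3/4-t^2}$.

Put $w(x)=\frac1{2\pi}\int e^{-itx}u(t)\,dt$. This function is real. Moving the path of integration to the appropriate edge of the strip gives $|w(x)|\le e^{-|x|/2}$. Also $\int w=u(0)=1$.

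Let $\ell(x)=\frac1{20}e^{-|x|/10}$. Since $|\ell(x-y)/\ell(x)-1|\le e^{|y|/10}-1$, we have
$$\frac{(w*\ell)(x)}{\ell(x)}\ge1-\int e^{-|y|/2}(e^{|y|/10}-1)\,dy=0 .$$
So $w*\ell$ is a probability density, and its characteristic function is (8). Differentiation at zero gives mean zero and variance $204-\int x^2d\Pi$. ∎

We now prove (a) and (b) together. Suppose that, for all $n$ under consideration, an integer $b=b(n)\le n$ and a number $s_n>0$ satisfy

$$br_b^2\le ns_n^2,\qquad r_b\le As_n,\tag{9}$$

where $A$ is a constant and $b(n)\to\infty$. For (a) take $b=n$, $s_n=r_n$ and $A=1$. For (b) take $s_n=\varepsilon r_n$ and $b=\lceil n/M\rceil$. By (2), condition (9) then holds for all $n\ge M$ once $M$ is large enough. Smaller $n$ play no role in (b).

Put $\zeta=br_b\,\xi_b/(ns_n)$. The factor multiplying $\xi_b$ is at most $\sqrt{b/n}$, so Lemma 1 gives, for $p,q\in\mathscr F$,

$$|\zeta|\le2\kappa_b,\qquad n\int\zeta^2p\le2,\qquad\Big|\theta(p)-\theta(q)-ns_n\int\zeta(p-q)\Big|\le As_n\rho(p,q).\tag{10}$$

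For $g\in\mathscr F$ let
$$\Lambda_g(t)=\frac n4\int(e^{it\zeta}-1-it\zeta)\,g .$$
This has the form required in Lemma 3, and $|\Lambda_g(t)|\le t^2/4$ for real $t$. By (4),

$$|\Lambda_f(t)-\Lambda_g(t)|\le t^2\rho(f,g)/2.\tag{11}$$

Compute the estimate $\hat f$ of Lemma 2 from the first $\lfloor n/2\rfloor$ observations, taking $\hat f=h_1$ if $n=1$. Call the remaining observations $X_1',X_2',\dots$. Let $N$ be an independent Poisson variable with mean $n/4$. Given all these, let $W$ have characteristic function (8) with $\Lambda=\Lambda_{\hat f}$. If $N\le n/2$, put

$$T_n=\theta(\hat f)+4s_n\Big(\sum_{i\le N}\zeta(X_i')-\frac n4\int\zeta\hat f+W\Big).\tag{12}$$

Otherwise put $T_n=\theta(\hat f)$.

The second case has probability at most $(e/4)^{n/4}$, and by (10) the error in that case is at most $(A+\sqrt{8n})s_n$. It thus affects neither the limit distributions nor the asserted risk bounds. We may therefore imagine an infinite sequence $X_i'$ and use (12) in all cases. Then

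$$\frac{T_n-\theta(f)}{4s_n}=U+W+R,\qquad U=\sum_{i\le N}\zeta(X_i')-\frac n4\int\zeta f,$$

where $|R|\le A\rho(\hat f,f)/4$ by (10). So $R$ is bounded by $A/4$ and tends to zero in probability.

Given $\hat f$, the variables $U$ and $W$ are independent, and $U$ has characteristic function $\exp\Lambda_f(t)$. Hence
$$E_fe^{it(U+W)}=\frac{e^{-2t^2}}{1+100t^2}\,E_f\exp\big(\Lambda_f(t)-\Lambda_{\hat f}(t)\big).$$
By (11), Lemma 2 and bounded convergence, the last expectation tends to $1$. Thus $U+W\xrightarrow{d}2Z_1+10Z_2$, which gives the limit distributions in (a) and (b). The risk bounds follow from $E_f(U+W)^2\le205$, together with $|R|\le1/4$ in (a) and $E_fR^2\to0$ in (b).

For (c), put $v_g=\frac n4\int\zeta^2g\le\frac12$, and let $W$ instead be normal with mean zero and variance $1-v_{\hat f}$. By (4), $|v_f-v_{\hat f}|\le\rho(f,\hat f)/2$. By Taylor's formula, $|\Lambda_f(t)+v_ft^2/2|\le\kappa_b|t|^3\to0$. Hence $U+W\xrightarrow{d}Z_1$, and the rest of the argument is unchanged. Theorem 1 is proved.

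*Remark.* The limit distributions can also be obtained without randomization. The variables $N$ and $W$ can be generated from $\hat f$ and one uniform variable. Withhold one observation from the pilot sample, and use the fractional part of $n$ times its first coordinate. For each $f$, its distribution tends to the uniform one in total variation.

## § 3. Proof of Theorem 2

The nested construction in [1] is in effect a category argument, and such arguments were applied to resampling in [13]. We use Baire's theorem twice, once for densities and once for functionals.

Let $V_n(p,q)$ be the supremum of $|P_p(B)-P_q(B)|$ over events $B$ determined by $n$ observations. Allowing randomization does not change it. We have $V_n(p,q)\le n\|p-q\|_1$ and $V_n(p,q)\le\sqrt n\,H(p,q)$.

**Lemma 4.** *Let $Y$ be a non-empty complete metric space, and let $y\mapsto f_y$ be an $L^1$-continuous map of $Y$ into $\mathscr F$. Suppose that for each $\eta\in(0,1)$ there is a $c=c(\eta)\in(0,1]$ with the following property. For every non-empty open $U\subset Y$ and for infinitely many $n$, there are $y,y'\in U$ such that $p=f_y$ and $q=f_{y'}$ satisfy*

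$$\theta(p)-\theta(q)>c\,r_n,\qquad V_n(p,q)<\eta c.\tag{13}$$

*Then the functional $\theta$ is wild.*

*Proof.* Suppose that every $f\in\mathscr F$ is given a label from a countable set. By Baire's theorem, for some label the set of $y$ such that $f_y$ bears this label is dense in a non-empty open set. For fixed $n$ and $\eta$, the conditions (13) are open in $(y,y')$. We conclude:

(∗) *There is a label such that, for every $\eta$ and for infinitely many $n$, two densities with this label satisfy (13).*

To prove (ii), take $\eta=1/2$ and $c_0=c(1/2)/2$. If (ii) failed for some estimators $T_n$, we could label each $f$ by an integer $N$ such that $P_f(|T_n-\theta(f)|>c_0r_n)\le1/4$ for $n\ge N$. For a pair given by (∗) with $n\ge N$, the events $|T_n-\theta(p)|\le c_0r_n$ and $|T_n-\theta(q)|\le c_0r_n$ are disjoint. Hence $V_n(p,q)\ge1/2$, contrary to (13).

To prove (i), suppose that a procedure has, at each $f$, at least one of the properties (L), (S), (B). The label of $f$ will record one property which holds, positive integers $K$ and $N$, and a few rational numbers. Once $K$ is chosen, we put
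$$\eta=1/(100K^3),\qquad c=c(\eta),\qquad\tau=\eta c .$$
We shall show that no two densities with the same label satisfy (13) for this $\eta$ and any $n\ge N$. This contradicts (∗). Write $\Delta=\theta(p)-\theta(q)$.

*Cases* (S) *and* (B). In case (S) put $M_n=0$. In case (B) read $r_n$ for $S_n$, and put $M_n=\int\arctan x\,d\hat G_n(x)$. In both cases the sequence
$$\mu_n(f)=E_f\Big[\arctan\frac{T_n-\theta(f)}{S_n}-M_n\Big]$$
converges. We can therefore choose first $K$, and then a rational $u$ and an integer $N$, such that for $n\ge N$

$$P_f\big(|T_n-\theta(f)|\le KS_n,\ S_n\le Kr_n\big)\ge\tfrac12,\qquad|\mu_n(f)-u|\le\tau.\tag{14}$$

Let $p,q$ share this label and satisfy (13) with $n\ge N$. The difference
$$\arctan\frac{T_n-\theta(q)}{S_n}-\arctan\frac{T_n-\theta(p)}{S_n}$$
is non-negative. On the event in (14), taken for $f=p$, it is at least
$$\frac{c/K}{1+(K+1)^2}\ge\frac c{5K^3}.$$
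Its expectation under $p$ is thus at least $10\tau$.

The statistic $\arctan((T_n-\theta(q))/S_n)-M_n$ takes values in $[-\pi,\pi]$, so its expectations under $p$ and $q$ differ by less than $2\pi\tau$. It follows that $\mu_n(q)-\mu_n(p)>(10-2\pi)\tau>2\tau$, contrary to (14).

*Case* (L). Let $Q$ be the quantile function of the limit distribution at $f$. It is monotone and not constant, so it has finite derivatives at two points $s<t$ with $Q(s)<Q(t)$. Multiplying $a_n$ by a constant, we may assume that $Q(t)-Q(s)=1$.

Choose $K$ so large that $|Q(s)|\le K$, that $a_n\le Kr_n$ for all $n$, that $1/K<s<t<1-1/K$, and that
$$|Q(u)-Q(v)|\le K|u-v|\qquad\text{for } v\in\{s,t\},\ |u-v|\le1/K .$$
Choose rationals $u_0,u_1,z$ at distance less than $\tau$ from $s,t,Q(s)$ respectively.

Let $Q_n$ be the quantile function of $(T_n-\theta(f))/a_n$. The $Q_n$ are monotone and converge to $Q$ at its continuity points. Hence there is an $N$ such that, for $n\ge N$ and $i=0,1$,

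$$|Q_n(u)-z-i|\le4K\tau\qquad\text{whenever } |u-u_i|\le\tau.\tag{15}$$

Let $p,q$ share the label $(K,N,u_0,u_1,z)$ and satisfy (13) with $n\ge N$. Denote their norming constants at this $n$ by $a$ and $a'$. Let $x_i$ be the $u_i$-quantile of $T_n$ under $q$. Since $V_n(p,q)<\tau$, it lies between the $(u_i-\tau)$- and $(u_i+\tau)$-quantiles of $T_n$ under $p$.

By (15), $x_i$ is within $4K^2\tau r_n$ of both $\theta(p)+a(z+i)$ and $\theta(q)+a'(z+i)$. Therefore
$$|\Delta+(a-a')(z+i)|\le8K^2\tau r_n,\qquad i=0,1 .$$
Subtracting gives $|a-a'|\le16K^2\tau r_n$. Since $|z|\le K+1$, we obtain
$$\Delta\le8K^2(1+2|z|)\tau r_n\le40K^3\tau r_n<c\,r_n ,$$
contrary to (13). ∎

Now let $\mathscr F$ be as in Theorem 2. Since it is not $\rho$-separable, for some $\delta\in(0,1)$ it contains an uncountable set whose distinct members are at $\rho$-distance greater than $\delta$.

Every non-empty Borel subset of a complete separable metric space is a continuous image of such a space [14]. So write $\mathscr F=\{f_y:y\in Y_0\}$, with $Y_0$ complete and separable and $y\mapsto f_y$ continuous into $L^1$. Choose one preimage of each member of our uncountable set, and discard the countably many preimages which are not condensation points of the chosen ones. The remaining set has no isolated points. Let $Y$ be its closure. Then:

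(∗∗) *Every non-empty open subset of $Y$ contains points $y,y'$ with $\rho(f_y,f_{y'})>\delta$ and with $\|f_y-f_{y'}\|_1$ as small as we please.*

Let $U_1,U_2,\dots$ list a countable base of non-empty open subsets of $Y$, each repeated infinitely often. Let $O_j$ be the set of $\theta\in\mathscr A$ for which there are $n\ge j$ and $p,q\in\{f_y:y\in U_j\}$ with
$$\theta(p)-\theta(q)>\tfrac\delta4\,r_n(\theta),\qquad V_n(p,q)<1/j .$$
Each $r_n(\cdot)$ is a continuous seminorm on $\mathscr A$, so $O_j$ is open. Every member of $\bigcap_jO_j$ is non-constant, and is wild by Lemma 4 with $c(\eta)=\delta/4$.

We show that $O_j$ is dense. Let $\theta_0\in\mathscr A$ and $\lambda>0$. Take any $n\ge j$ so large that $r_n(\theta_0)\le\lambda\delta/4$. By (∗∗) there are $p,q\in\{f_y:y\in U_j\}$ and $\psi\in\Psi$ with
$$\|p-q\|_1<1/(jn),\qquad\int\psi(p-q)>\delta .$$
In particular $V_n(p,q)<1/j$ and $H^2(p,q)\le1/n$. After adding a constant to $\psi$, the functional $\chi(f)=\int\psi f$ takes values in $[0,1]$.

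Let $\theta_1\in\mathscr A$ have oscillation at most $\lambda\delta/4$ on $\mathscr F$, and put $\theta=\theta_0+\lambda\chi+\theta_1$. Then

$$\lambda\delta/2<\theta(p)-\theta(q)\le r_n(\theta)\le2\lambda,\tag{16}$$

so $\theta\in O_j$. Taking $\theta_1=0$ and $\lambda$ small proves that $O_j$ is dense. By Baire's theorem, $\bigcap_jO_j$ is a dense $G_\delta$ set.

It remains to find a slow member of this set. Put $B=8/\delta$ and $\lambda_j=B^{-j}$. For $j=1,2,\dots$ in turn, carry out the step above with $\lambda=\lambda_j$ and $\theta_0=\sum_{i<j}\lambda_i\chi_i$. This gives $n_j$ and $\chi_j$, and we may require $n_{j+1}\ge B^4n_j$.

Let $\theta=\sum_j\lambda_j\chi_j$. Since $\sum_{i>j}\lambda_i\le\lambda_j\delta/4$, the inequalities (16) hold for every $j$. Thus $\theta\in\bigcap_jO_j$ and $\lambda_j\delta/2\le r_{n_j}\le2\lambda_j$.

Let $b\le n$, with $n_i\le b<n_{i+1}$ and $n_j\le n<n_{j+1}$. Then $n/b\ge B^{4(j-i-1)}$, and the monotonicity of $r_n$ gives
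$$\frac{r_b}{r_n}\le\frac{r_{n_i}}{r_{n_{j+1}}}\le\frac4\delta B^{j+1-i}\le\frac{4B^2}\delta\Big(\frac nb\Big)^{1/4}.$$
The finitely many $b<n_1$ affect only the constant. So (2) holds, and Theorem 2 is proved.

## § 4. Proof of Theorem 3

By the minimax bound recalled in § 1, $f(0)$ is a functional on $C_{k\alpha}$ with $r_n\le A_1n^{-k/(2k+m)}$ for some constant $A_1$. We verify the hypothesis of Lemma 4.

Choose a smooth density $f_0\in C_{k,\alpha/2}$ equal to a constant $a>0$ on the unit ball. It can be obtained by dilating a smooth, compactly supported density which is a positive constant near the origin. Choose a smooth function $\psi$ supported in the unit ball, with $\int\psi=0$ and $\psi(x)=1$ for $\|x\|\le1/2$. For $y\in Y=\{0,1\}^{\mathbb N}$ put
$$g_j(x)=\beta2^{-jk}\psi(2^jx),\qquad f_y=f_0+\sum_{j\ge1}y_jg_j .$$
The $k$-th derivatives of the $g_j$ vanish outside the disjoint shells $2^{-j-1}<\|x\|<2^{-j}$. So, for small $\beta>0$, every $f_y$ belongs to $C_{k\alpha}$ and is at least $a/2$ on the unit ball. The map $y\mapsto f_y$ is continuous from the product topology to $L^1$.

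For all large $j$, a given non-empty open subset of $Y$ contains two points which differ only in the $j$-th coordinate. The corresponding densities, suitably ordered, satisfy
$$p(0)-q(0)=\beta2^{-jk},\qquad H^2(p,q)\le\frac1{2a}\int g_j^2=A_2^2\,2^{-j(2k+m)},$$
where $A_2$ does not depend on $j$.

Fix a positive integer $l$, and for $j>l$ take $n=2^{(j-l)(2k+m)}$. With $c=\beta2^{-lk}/(2A_1)$ we obtain
$$p(0)-q(0)>c\,r_n,\qquad V_n(p,q)\le A_22^{-l(k+m/2)}=\frac{2A_1A_2}\beta\,2^{-lm/2}\,c .$$
Given $\eta$, choose $l$ so large that $c\le1$ and the last expression is less than $\eta c$. Then (13) holds for all large $j$, and Theorem 3 follows from Lemma 4.

## Appendix

Consequence 4 of § 1 rests on the following lemma. Like the results of [3] for particular families, it uses the fact that superefficiency at one point is paid for at nearby points.

**Lemma 5.** *Let $\mathscr F$ be convex, closed in $L^1$, and symmetric about some $f_0$, so that $2f_0-f\in\mathscr F$ whenever $f\in\mathscr F$. Let $\theta$ be a functional for which $r_n$ has exact order $n^{-\gamma}$, $\gamma>0$. Then no estimators satisfy $T_n-\theta(f)=o_P(r_n)$ for each $f\in\mathscr F$.*

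*Proof.* Suppose that such estimators exist. Then $\mathscr F$ is the union of the sets
$$F_N=\{f:\ P_f(|T_n-\theta(f)|>r_n)\le1/2\ \text{ for all } n\ge N\}.$$
These are closed, because the distribution of $T_n-\theta(f)$ is weakly continuous in $f$. By Baire's theorem, some $F_N$ has an interior point $f_1$ relative to $\mathscr F$. Hence it contains $(1-t)f_1+t\mathscr F$ for some $t\in(0,1)$. Put $f_*=(1-t)f_1+tf_0$.

For each $b$ choose $p,q\in\mathscr F$ with $H^2(p,q)\le1/b$ and $\theta(p)-\theta(q)\ge r_b/2$. By symmetry and convexity, $g_b=f_*+t(p-q)/2$ lies in $F_N$. Also $\theta(g_b)-\theta(f_*)\ge tr_b/4$. Since $p+q\le4f_0$ and $f_*\ge tf_0$,
$$\int\frac{(g_b-f_*)^2}{f_*}\le\int\frac{(p-q)^2}{p+q}\le\frac2b .$$

Choose an integer $M$ such that $tr_b/4>2r_{Mb}$ for all $b$, and put $n=Mb$. By the Cauchy–Schwarz inequality, every event $B$ based on $n$ observations satisfies
$$P_{g_b}(B)\le(1+2/b)^{n/2}P_{f_*}(B)^{1/2}\le e^MP_{f_*}(B)^{1/2}.$$
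Hence $P_{g_b}(|T_n-\theta(f_*)|\le r_n)\to1$ as $b\to\infty$. On this event $|T_n-\theta(g_b)|>r_n$, which contradicts $g_b\in F_N$. ∎

## References

[1] Chen Xiru, On the problem of best convergence rates of density estimates, *Chin. Ann. of Math.*, **5B** (2) (1984).

[2] Farrell, R. H., *Ann. Math. Statist.*, **43** (1972), 170–180.

[3] Brown, L. D., Low, M. G. & Zhao, L. H., *Ann. Statist.*, **25** (1997), 2607–2625.

[4] Pfanzagl, J., *Ann. Inst. Statist. Math.*, **51** (1999), 755–778.

[5] Low, M. G., *Ann. Statist.*, **23** (1995), 824–829.

[6] Derumigny, A. & Schmidt-Hieber, J., *Ann. Statist.*, **51** (2023), 1510–1533.

[7] Donoho, D. L. & Liu, R. C., *Ann. Statist.*, **19** (1991), 633–667.

[8] Juditsky, A. B. & Nemirovski, A. S., *Ann. Statist.*, **37** (2009), 2278–2300.

[9] Polyanskiy, Y. & Wu, Y., Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.

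[10] Stegall, C., *Trans. Amer. Math. Soc.*, **206** (1975), 213–223.

[11] Fan, K., *Proc. Nat. Acad. Sci. U.S.A.*, **39** (1953), 42–47.

[12] Dembo, A. & Peres, Y., *Ann. Statist.*, **22** (1994), 106–117.

[13] Putter, H. & van Zwet, W. R., *Ann. Statist.*, **24** (1996), 2297–2318.

[14] Kechris, A. S., *Classical Descriptive Set Theory*, Springer, 1995, § 13.
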